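# Optimal Approximate Inference on Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference on a large dataset becomes cheap when the data can be replaced by a few weighted points. Song (2021) replaced each cluster of radius $\delta$ by its centroid and bounded the KL error of the posterior by $O(N\delta^2)$, for log-likelihoods that are $(1/\gamma)$-smooth in the data point. In this paper we find the best guarantee available in that setting. Put $A=N\delta^2/\gamma$. For a dataset with $c$ clusters, a randomized procedure that never evaluates the likelihood returns $m\ge 2c$ weighted points with expected KL error $O(A^2/m+A^2c^2/m^2)$. This holds for every prior and in every dimension. More generally, we determine the worst-case number of points needed for error $\varepsilon\le1$, up to a universal constant, as a function of $N$, $c$, $\delta$, $\gamma$, the dimension and the Lipschitz constant. The lower bound applies even when the points and weights are optimized with full knowledge of the posterior.

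## 1 Introduction

A posterior distribution describes what a dataset leaves uncertain about a parameter, but it is expensive to explore when the dataset is large. Each step of a standard Markov chain Monte Carlo (MCMC) sampler reads all $N$ observations. Variational methods lower the cost by restricting the shape of the answer. Another option is to keep the model and shrink the data.

Bayesian coresets and pseudocoresets take this route (Huggins et al., 2016; Manousakas et al., 2020). Naik et al. (2022) analyze them for smooth, strongly log-concave models. Campbell (2024) gives general KL bounds, and obtains asymptotically bounded error at polylogarithmic size under subexponentiality and alignment conditions. These summaries are fitted to one model, and their guarantees use its behavior as a function of the parameter.

Song (2021) showed that the geometry of the data is enough. Suppose that the data form $c$ clusters of radius $\delta$ and that the log-likelihood is $(1/\gamma)$-smooth in the data point. Then using the centroids costs at most $(2L_1L_2+1/\gamma)N\delta^2$ in KL divergence, where $L_1,L_2$ are Lipschitz constants. The prior is arbitrary, and the posterior need not concentrate.

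Clusters have also been used in two related ways. Quiroz et al. (2019) build control variates from Taylor expansions around centroids. This needs derivatives in the data and repeated subsampling during MCMC. Wang et al. (2026) match moments deterministically inside small balls, which gives fast rates for analytic functions in fixed dimension. In numerical integration, the randomized rate $m^{-1/2-s/d}$ for smoothness $s$ goes back to Bakhvalov (1959); Tran et al. (2026) give a recent version for subsampling. The constants in these integration results depend on the dimension $d$.

To our knowledge, the best accuracy attainable under Song's assumptions has not been determined. Our contributions are as follows, with $A=N\delta^2/\gamma$.

- We construct an approximate posterior on $m$ points whose expected KL error, in both directions, is $O(A^2/m+A^2c^2/m^2)$. The earlier bound is at least $A$. Our constant is universal, and no Lipschitz condition is needed.
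- We prove that both terms are necessary. In high dimension, the optimal size for error $\varepsilon\le 1$ has order
$$\min\{N,\ c+cA/\sqrt\varepsilon+A^2/\varepsilon\}.$$
The middle term is the cost of preserving the centroids with few positive weights, and an analysis in fixed dimension does not see it.
- We determine the optimal size for every dimension and every Lipschitz constant, again up to a universal factor. We also show that in high dimension no deterministic, model-independent rule improves on the centroids by more than a constant factor.

Section 2 fixes the notation, Section 3 presents the method and its guarantees, and Section 4 concludes. All proofs are in the Appendix.

## 2 Notation

Let $X=\{x_1,\dots,x_N\}$ be observations in $\mathbb R^d$, with repetitions allowed. Let $p(\theta)$ be a prior on an arbitrary parameter space, and put $\ell_\theta(x)=\ln p(x|\theta)$. We call $X$ *$(c,\delta)$-clustered* if it is partitioned into $c$ clusters and every point is within Euclidean distance $\delta$ of the centroid of its cluster.

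**Definition 1.** A *summary* $\nu$ of size $m$ consists of points $y_1,\dots,y_m\in\mathbb R^d$ and weights $w_1,\dots,w_m>0$. We write $\nu(f)=\sum_iw_if(y_i)$ and
$$p_\nu(\theta)\propto p(\theta)\,e^{\nu(\ell_\theta)}=p(\theta)\prod_ip(y_i|\theta)^{w_i}.$$

The points need not belong to $X$, and the weights need not sum to $N$. The full dataset with unit weights is denoted $\nu_X$. Its posterior $p_X$ is assumed to be proper. As usual, $\mathrm{KL}(p\Vert q)=\mathbb E_p\ln(p/q)$.

**Definition 2.** A function is *$\beta$-smooth* if it is differentiable and its gradient is $\beta$-Lipschitz. In that case $|f(u)-f(v)-\nabla f(v)^\top(u-v)|\le\frac\beta2\Vert u-v\Vert^2$.

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. For $u\in[0,\infty]$ we put
$$\psi(u)=\min\{u,u^2\}.$$
This function is increasing, and $\psi(Cu)\le C^2\psi(u)$ for $C\ge1$. Also $\ln\cosh u\ge\psi(u)/3$.

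We use two standard inequalities. Hoeffding's lemma states that a centered variable $M$ with values in an interval of length $h$ satisfies $\mathbb Ee^{\lambda M}\le e^{\lambda^2h^2/8}$. Gaussian concentration states that a centered $h$-Lipschitz function $M$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda M}\le e^{\lambda^2h^2/2}$.

**Definition 3.** A random variable $\Delta$ is *$(H,V,Q)$-controlled* if $|\Delta|\le H$ and $\Delta=M+R$, where $|R|\le Q$ and $\mathbb Ee^{\lambda M}\le e^{\lambda^2V/2}$ for all real $\lambda$.

The three parameters add over independent summands. The next lemma shows that it is enough to control the error at each $\theta$ separately, with no union bound over the parameter space. Its first step is a variant of Lemma 5.1 of Campbell (2024).

**Lemma 1.** Let $\nu$ be a random summary. Suppose that for every $\theta$ the variable $\Delta(\theta)=\nu(\ell_\theta)-\nu_X(\ell_\theta)$ is $(H,V,Q)$-controlled, with $H<\infty$ and a decomposition that is measurable in $\theta$. Then
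$$\mathrm{Err}(\nu):=\mathbb E\big[\mathrm{KL}(p_X\Vert p_\nu)+\mathrm{KL}(p_\nu\Vert p_X)\big]\le\min\{2H,\ 4V+4\psi(Q)\}.$$

## 3 Methodology

Consider first a log-likelihood that is affine in $x$ near a cluster. Any summary with the right total weight and centroid then represents the cluster exactly. With curvature, the centroid makes an error of order $\delta^2/\gamma$ per observation, and these errors may all have the same sign. A random subsample has no systematic error, but it moves the centroid, which is costly when the gradient is large.

We therefore subsample and keep the centroid fixed at the same time. With $b$ points for a cluster, we can translate the sample, and this leaves a bias of only $O(\delta^2/(\gamma b))$ per observation. Once $b$ exceeds a constant multiple of $d$, we can adjust the weights instead and remove the bias.

### 3.1 Computational Overhead

The summary is built once, before sampling. An MCMC step for $p_\nu$ then needs $m$ likelihood evaluations instead of $N$.

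Given the clusters, our main routine, Merge, takes $O(N\log N+Nd)$ operations. Its random choices depend only on the weights, so all its translations can be applied at the end. Its weights are integers summing to $N$, so $p_\nu$ is an ordinary posterior for a dataset with repeated points. The routine Balance costs more, since each step needs an eigendecomposition and, in expectation, at most two convex quadratic programs in $O(d)$ variables.

### 3.2 A particular compression algorithm

We describe three ways to reduce a group of $n$ points, with unit weights and centroid $\mu$, to at most $b$ points. The third uses the following lemma.

**Lemma 2.** Let $E\subseteq\{z\in\mathbb R^q:\sum_iz_i=0\}$ be a subspace of codimension at most $q/8$ in $\mathbb R^q$. There is a random vector $z\in E\cap[-1,1]^q$ that always has at least $q/4$ coordinates equal to $-1$ and satisfies $\mathbb Ee^{u^\top z}\le e^{256\Vert u\Vert^2}$ for all $u$.

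**Sample.** Draw $b$ points independently and uniformly from the group, and give each the weight $n/b$.

**Merge.** While more than $b$ points remain:

1. Take the two lightest points $y_1,y_2$, with weights $w_1,w_2$.
2. Keep $y_1$ with probability $w_1/(w_1+w_2)$, and otherwise keep $y_2$. Give the survivor the weight $w_1+w_2$.
3. Translate all remaining points by one common vector so that their weighted centroid is again $\mu$.

**Balance$(l)$.** Here $1\le l\le d$, $q=8(l+2)$ and $b\ge2q$. While more than $b$ points remain:

1. Take the $q$ lightest points, and let $Y$ be the $q\times d$ matrix with rows $w_i(y_i-\mu)^\top$.
2. Let $E$ be the set of $z\in\mathbb R^q$ orthogonal to $(1,\dots,1)$, to $(w_1,\dots,w_q)$, and to $l$ leading eigenvectors of $YY^\top$.
3. Draw $z$ by Lemma 2, replace each $w_i$ by $w_i(1+z_i)$, and delete the points of weight zero.

**Algorithm 1.** The input is a partition of $X$ into $g$ groups of sizes $n_1,\dots,n_g$, a budget $m\ge2g$, and one of the three routines. Apply the routine independently to each group, with budget
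$$b_j=\Big\lfloor\frac m{2g}+\frac{mn_j}{2N}\Big\rfloor,$$
and return the union of the outputs. Its size is at most $m$.

These routines are built from known ideas. Merge combines the pivotal method of Deville and Tillé (1998) with the recentering used in Monte Carlo moment matching (Boyle et al., 1997). Balance is a form of balanced sampling (Deville and Tillé, 2004), and is close in spirit to the sub-Gaussian thinning of Carrell et al. (2025). Lemma 2 uses the Gaussian projection of Rothvoss (2014). We count its free coordinates by Stein's identity, as Meyer and Woodroofe (2000) do in constrained regression.

### 3.3 Theoretical results

We work with the conditions of Song (2021), the second of which becomes optional.

**Assumption 1.** For every $\theta$, the function $\ell_\theta$ is $\beta$-smooth, where $\beta=1/\gamma$.

**Assumption 2.** For every $\theta$, the function $\ell_\theta$ is $L$-Lipschitz, where $0<L\le\infty$. The value $L=\infty$ imposes no restriction.

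Our $L$ is Song's $L_1$. Song also requires $\nabla_\theta\ell_\theta$ to be $L_2$-Lipschitz in $x$. Our upper bounds do not use that condition. Our lower bounds remain true when it is imposed, with $\theta\in\mathbb R^d$ and any $L_2>0$.

Put
$$A=N\delta^2/\gamma,\qquad B=NL\delta,\qquad k=m/c,$$
and
$$U=m\,\psi\Big(\frac{\min\{Ak^{-2/d},\,Bk^{-1/d}\}}m\Big),\qquad W=\min\Big\{\psi\Big(\frac Ak\Big),\ m\,\psi\Big(\frac B{m\sqrt k}\Big)\Big\}.$$

**Theorem 1.** Let $X$ be $(c,\delta)$-clustered and let $m\ge2c$.

(i) Algorithm 1, applied to the clusters with Merge, satisfies
$$\mathrm{Err}(\nu)\lesssim m\,\psi(A/m)+\psi(A/k)\le\frac{N^2\delta^4}{\gamma^2}\Big(\frac1m+\frac{c^2}{m^2}\Big)$$
for every prior and every model obeying Assumption 1.

(ii) The groups and the routine can be chosen, using only the clustered data and $m,\delta,\gamma,L$, so that
$$\mathrm{Err}(\nu)\lesssim U+W\cdot\mathbf 1\{k<192d\}$$
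for every prior and every model obeying Assumptions 1 and 2.

In the worst case, knowledge of the model does not help. From now on, "model" means a prior and a normalized likelihood obeying both assumptions.

**Theorem 2.** Fix $N\ge c\ge1$ and any $d,\delta,\gamma,L$.

(i) If $c\le m\le N/5$, there are a $(c,\delta)$-clustered dataset and a model for which every summary of size at most $m$ satisfies
$$\mathrm{KL}(p_X\Vert p_\nu)\gtrsim U+W\cdot\mathbf 1\{k\le d/5\}.$$

(ii) If $m<c$, the same statement holds with an arbitrarily large number on the right.

(iii) If $c\le m\le N/5$, there is a $(c,\delta)$-clustered dataset such that, for each summary of size at most $m$, some model gives
$$\mathrm{KL}(p_X\Vert p_\nu)\gtrsim\psi\big(\min\{Ak^{-2/d},Bk^{-1/d}\}\big).$$

The thresholds $d/5$ and $192d$ differ by a constant factor, so the two theorems determine the optimal size. Let $m^*(\varepsilon)$ be the least $m$ such that every $(c,\delta)$-clustered dataset of $N$ points in $\mathbb R^d$ and every model admit a summary of size at most $m$ with $\mathrm{KL}(p_X\Vert p_\nu)\le\varepsilon$.

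**Corollary 1.** For $0<\varepsilon\le1$,
$$m^*(\varepsilon)\asymp\min\{N,\ c\,(1+k_1+k_2)\},$$
where
$$k_1=\min\Big\{\Big(\frac{A^2}{c\varepsilon}\Big)^{\frac d{d+4}},\Big(\frac{B^2}{c\varepsilon}\Big)^{\frac d{d+2}}\Big\},\qquad k_2=\min\Big\{d,\ \frac A{\sqrt\varepsilon},\ \frac B{\sqrt{c\varepsilon}}\Big\}.$$
In particular, if $L=\infty$ and $d\ge A/\sqrt\varepsilon$, then $m^*(\varepsilon)\asymp\min\{N,\ c+cA/\sqrt\varepsilon+A^2/\varepsilon\}$.

For comparison, Hoeffding's lemma also sharpens the bound for the original construction.

**Proposition 1.** Under Assumption 1, the centroids weighted by the cluster sizes have KL error at most $\min\{A,A^2/8\}$ in each direction.

The table lists the resulting worst-case errors for $L=\infty$, $2\le k\le d/5$ and $m\le N/5$.

| Summary | Order of the KL error |
|---|---|
| The $c$ centroids | $\psi(A)$ |
| Best deterministic, model-independent rule with $m$ points | $\psi(A)$ |
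| Merge with $m$ points (in expectation) | $m\psi(A/m)+\psi(A/k)$ |
| Best $m$ points and weights for the given model | $m\psi(A/m)+\psi(A/k)$ |

For example, take $\gamma=1$, $\delta=N^{-2/5}$ and $c\le N^{1/5}$. Song's bound then grows at least as fast as $N^{1/5}$. Merge reaches expected error $\varepsilon$ with $O(N^{2/5}/\varepsilon)$ points, whatever the dimension.

## 4 Conclusion

We have determined, up to a universal factor, how many weighted points are needed to approximate the posterior of a clustered dataset when the log-likelihood is smooth in the data. A randomized construction attains this size without evaluating the likelihood.

The results are theoretical, and the constants in the proofs are large. The lower bounds concern the worst case over datasets, likelihoods and priors, so models with more structure can have smaller summaries. As in Song (2021), smoothness must hold uniformly in $\theta$. For linear and logistic regression this requires a bounded parameter set.

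## Appendix

### Proof of Theorem 1

We use the following estimates for a single group. They are proved later in this Appendix.

**Lemma 3.** Let a group of $n$ points have diameter at most $D$, and let $f$ be $\beta$-smooth and $L$-Lipschitz. If $\nu$ is the output of a routine with budget $b$, then $\nu(f)-\sum_if(x_i)$ is controlled with the following parameters. Rows that contain $L$ assume $L<\infty$.

| Routine | $H$ | $V$ | $Q$ |
|---|---|---|---|
| Sample | $nLD$ | $n^2L^2D^2/b$ | $0$ |
| Merge | $n\beta D^2$ | $4n^2\beta^2D^4/b$ | $6n\beta D^2/b$ |
| Balance$(d)$ | $n\beta D^2$ | $2^{15}n^2\beta^2D^4/b$ | $0$ |
| Balance$(l)$, $l<d$ | $nLD$ | $2^{15}n^2(\beta^2D^4+L^2D^2/l)/b$ | $0$ |

Suppose that all $g$ groups have diameter at most $D$, and put $A_D=N\beta D^2$ and $B_D=NLD$. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, we have $b_j\ge\max\{m/(4g),\,mn_j/(4N)\}$. Hence
$$\sum_j\frac{n_j^2}{b_j}\le\frac{4N^2}m,\qquad\sum_j\frac{n_j}{b_j}\le\frac{4gN}m.$$
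If $m\ge192lg$, then $b_j\ge48l\ge16(l+2)$, so Balance$(l)$ can be used. Summing the parameters of Lemma 3 over the groups and applying Lemma 1 gives
$$\begin{aligned}
\text{Sample:}\quad&\mathrm{Err}\lesssim m\psi(B_D/m),&&(1)\\
\text{Merge:}\quad&\mathrm{Err}\lesssim m\psi(A_D/m)+\psi(gA_D/m),&&(2)\\
\text{Balance}(d):\quad&\mathrm{Err}\lesssim m\psi(A_D/m),&&(3)\\
\text{Balance}(l),\ l<d:\quad&\mathrm{Err}\lesssim A_D^2/m+B_D^2/(ml).&&(4)
\end{aligned}$$
Statement (i) is (2) with $g=c$ and $D=2\delta$. We prove (ii) in two parts.

**Part I: $k\ge192d$.** Put $\eta=3(192d/k)^{1/d}$. Since $192d\le192^d$, we have $\eta\le576k^{-1/d}$.

If $\eta\ge1$, use the clusters as groups. Otherwise choose a maximal $\eta\delta$-separated subset of each cluster, and group the points of the cluster by their nearest chosen point. By comparing volumes, each cluster yields at most $(1+2/\eta)^d\le(3/\eta)^d=k/(192d)$ groups.

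In both cases $m\ge192dg$, and we may take $D=2\eta\delta\lesssim\delta k^{-1/d}$. The better of (1) and (3) is then $\lesssim U$.

**Part II: $2\le k<192d$.** Use the clusters as groups, with $D=2\delta$. Now $k^{-1/d}\ge1/192$, so $U\asymp m\psi(\min\{A,B\}/m)$.

If $B\le A$, then (1) is $\lesssim U$. So let $B>A$, in which case (2) is $\lesssim U+\psi(A/k)$. This suffices if $W=\psi(A/k)$. It also suffices if $A\ge m$, because then $U\asymp A\ge\psi(A/k)$.

In the remaining case, $U\asymp A^2/m$ and
$$W=\min\Big\{\frac B{\sqrt k},\frac{B^2}{mk}\Big\}<\psi(A/k)\le\frac B{\sqrt k}.$$
Thus $B$ is finite and $W=B^2/(mk)$. If $k<192$, then (1) is $\lesssim B^2/m\lesssim W$. Otherwise take $l=\lfloor k/192\rfloor$. Then $1\le l<d$, $l\asymp k$ and $m\ge192lc$, so (4) is $\lesssim U+W$. $\square$

### Proof of Theorem 2

The next lemma, also proved later, turns test functions into a Bayesian model.

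**Lemma 4.** Fix $X$ and compactly supported functions $\phi_1,\dots,\phi_K$. Suppose that $f_\sigma=\sum_a\sigma_a\phi_a$ is $(\beta/2)$-smooth and $(L/2)$-Lipschitz for every $\sigma\in\{\pm1\}^K$. Put
$$J(\nu)=\sum_a\ln\cosh\big(\nu(\phi_a)-\nu_X(\phi_a)\big).$$
For each $T>0$ there is a model in which every summary with $J(\nu)\ge T$ has $\mathrm{KL}(p_X\Vert p_\nu)\ge T/2$. The model can be taken to have $\theta\in\mathbb R^d$ and to satisfy Song's $L_2$ condition for any given $L_2>0$.

Our test functions are built from $\omega(x)=(1-\Vert x\Vert^2)_+^2$, which is $2$-Lipschitz and $8$-smooth. We use the following fact. If $C^1$ functions are supported on balls with disjoint interiors and share a Lipschitz or smoothness bound, then their signed sums obey the same bound. To see this, cut a segment where it crosses the boundaries of the balls.

In Parts I and II, each cluster has $r$ sites, and $cr\le5m\le N$. Each site holds $h$ or $h+1$ observations, for a total of $N$, where
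$$h=\lfloor N/(cr)\rfloor\ge N/(10m).$$
Every cluster has diameter at most $\delta$, and hence radius at most $\delta$. The clusters are far enough apart for the balls used below to be disjoint.

**Part I: the term $U$, and statements (ii) and (iii).** This part adapts the bump construction of Bakhvalov (1959). Put $r=\lceil2k\rceil\le3k$ and
$$s=(\delta/2)r^{-1/d}\ge\delta k^{-1/d}/6.$$
By comparing volumes, a maximal $s$-separated subset of a ball of radius $\delta/2$ has at least $r$ points. Use $r$ of them as the sites of a cluster. To each site $v$ attach
$$\phi_v(x)=\alpha\,\omega\big(2(x-v)/s\big),\qquad\alpha=\min\{\beta s^2/64,\ Ls/8\}.$$
These functions satisfy the hypothesis of Lemma 4.

There are at least $2m$ bumps, and they are positive on disjoint sets. A summary of size at most $m$ therefore has $\nu(\phi_v)=0$ for at least $m$ sites. At every site,
$$\nu_X(\phi_v)\ge h\alpha\gtrsim\min\{Ak^{-2/d},Bk^{-1/d}\}/m.$$
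Thus $J(\nu)\gtrsim U$ for all such summaries, and Lemma 4 gives the term $U$.

For (iii), fix $\nu$ and apply Lemma 4 to a single function, the sum of the bumps with $\nu(\phi_v)=0$. Then $J(\nu)\ge\ln\cosh(mh\alpha)$, as required.

For (ii), give each cluster one site, with at least one observation, and place the sites at mutual distance at least $s$. Every summary with $m<c$ misses a bump, so $J(\nu)\ge\ln\cosh\alpha$. This tends to infinity with $s$.

**Part II: the term $W$.** Let $k\le d/5$, so that $d\ge5$. If $B\le A$, then $\min\{Ak^{-2/d},Bk^{-1/d}\}\ge B/\sqrt k$. Hence $W\le U$, and Part I suffices.

Assume then that $B>A$. If $L=\infty$, replace it by a finite value so large that $B>A$ and $W$ is unchanged. Rescaling the data space does not change $A$, $B$ or the posteriors, so we may take $\delta=2$. Then $A=4N\beta$, $B=2NL$ and $\rho:=L/\beta>2$.

Put $r=\lceil4k\rceil\le5k\le d$. The sites of cluster $j$ are $o_j+e_1,\dots,o_j+e_r$, where the $e_i$ are standard basis vectors. The balls of radius $\rho$ around the points $o_j$ are disjoint. Define
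$$\chi(x)=\omega(x/\rho),\qquad\varphi(x)=1-\sum_{i=1}^r\omega\big(2(x-e_i)\big)+(\Vert x\Vert-1)_+^2.$$
The last term of $\varphi$ is the squared distance to the unit ball, which is $2$-smooth. Hence $\varphi$ is $34$-smooth. Also $\nabla\varphi(0)=0$, $\varphi(e_i)=0$, and
$$\varphi(x)\ge\tfrac15\min_i\Vert x-e_i\Vert^2.\tag{5}$$
Indeed, let $u=\min_i\Vert x-e_i\Vert$. If $u\le1/2$, then $\varphi(x)\ge1-(1-4u^2)^2\ge4u^2$. Otherwise $\varphi(x)=1+(\Vert x\Vert-1)_+^2$ and $u\le2+(\Vert x\Vert-1)_+$, so Cauchy–Schwarz gives (5).

With $\alpha=\beta/400$, the test functions are
$$\Phi(x)=\alpha\sum_{j=1}^c(\chi\varphi)(x-o_j),\qquad\phi_{j0}(x)=\alpha\rho\,\chi(x-o_j),$$
$$\phi_{ji}(x)=\frac{\alpha\rho}{\sqrt r}\,\chi(x-o_j)\,e_i^\top(x-o_j)\qquad(1\le j\le c,\ 1\le i\le r).$$

We check the hypothesis of Lemma 4. On one ball, with its center as origin, a signed sum equals $\alpha\chi P$. Here $P=\pm\varphi\pm\rho+\rho\,v^\top x$ for a unit vector $v$. On this ball $|P|\le3\rho^2$, $\Vert\nabla P\Vert\le35\rho$, and $P$ is $34$-smooth. The function $\chi$ is bounded by $1$, is $(2/\rho)$-Lipschitz and is $(8/\rho^2)$-smooth. By the product rule, $\chi P$ is $41\rho$-Lipschitz and $198$-smooth. The hypothesis follows from the choice of $\alpha$.

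Now fix a summary of size at most $m$. At least $c/2$ of the balls contain at most $2k\le r/2$ of its points. Consider one such ball, again centered at the origin, and put
$$\eta_0=\nu(\chi)-\nu_X(\chi),\qquad\eta_i=\nu(\chi\,e_i^\top x)-\nu_X(\chi\,e_i^\top x).$$
These are the errors in the local mass and first moments. We distinguish two cases.

*Case (a): $\sum_{i=0}^r|\eta_i|\ge hr/8$.* The average of the $|\eta_i|$ is at least $h/16$. By convexity of $\ln\cosh$, the functions $\phi_{j0},\dots,\phi_{jr}$ contribute to $J(\nu)$ at least
$$r\ln\cosh\frac{\alpha\rho h}{16\sqrt r}\gtrsim k\,\psi\Big(\frac B{m\sqrt k}\Big).$$

*Case (b): $\sum_{i=0}^r|\eta_i|<hr/8$.* For each summary point in the ball choose a nearest site, and let $I$ be the set of chosen indices. Then $|I|\le r/2$. The affine function $F(x)=1-\sum_{i\in I}e_i^\top x$ vanishes at the chosen sites and equals $1$ at the others. Since $\chi(e_i)\ge1/2$, we have $\nu_X(\chi F)\ge hr/4$. Also $\nu_X(\chi)\le2hr$. The condition of this case then gives
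$$\nu(\chi F)\ge hr/8,\qquad\nu(\chi)\le3hr.$$
The function $F$ is $\sqrt{|I|}$-Lipschitz. By (5), every summary point $y$ in the ball satisfies $F(y)^2\le(5r/2)\varphi(y)$. Because the weights are positive, Cauchy–Schwarz yields
$$(hr/8)^2\le\nu(\chi)\,\nu(\chi F^2)\le3hr\cdot\frac{5r}2\,\nu(\chi\varphi).$$
Therefore $\nu(\chi\varphi)\ge h/480$.

One of the two cases occurs for at least $c/4$ balls. If it is (a), then $J(\nu)\gtrsim m\psi(B/(m\sqrt k))$. If it is (b), we use $\Phi\ge0$ and $\nu_X(\Phi)=0$ to get
$$\nu(\Phi)-\nu_X(\Phi)\ge\alpha ch/1920\gtrsim A/k,$$
so $J(\nu)\gtrsim\psi(A/k)$. In both cases $J(\nu)\gtrsim W$, and Lemma 4 applies.

Statement (i) follows by using whichever of the two constructions gives the larger bound. $\square$

### Proof of Corollary 1

Put
$$u^2=\min\Big\{\frac{A^2}{ck^{1+4/d}},\frac{B^2}{ck^{1+2/d}}\Big\},\qquad v=\frac1k\min\Big\{A,\frac B{\sqrt c}\Big\}.$$
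The inequalities $\psi(\sqrt m\,t)\le m\psi(t)\le mt^2$ give $\psi(u)\le U\le u^2$ and $\psi(v)\le W\le v^2$. Let $C\ge192$ be a large universal constant.

Suppose that $k\ge C(1+k_1+k_2)$. Then $u^2\le\varepsilon/C$. Moreover, either $k\ge192d$ or $v^2\le\varepsilon/C^2$. Theorem 1 gives expected error at most $\varepsilon$, so some outcome has error at most $\varepsilon$. The full dataset has error zero. This proves the upper bound.

Theorem 2(ii) gives $m^*\ge c$. Suppose that $c\le m\le N/5$. If $k\le k_1/C$, then $u^2\ge C\varepsilon$, so $U\ge\sqrt C\,\varepsilon$. If $k\le k_2/C$, then $k\le d/5$ and $v\ge C\sqrt\varepsilon$, so $W\ge C\varepsilon$. Both steps use $\varepsilon\le1$. In either case, Theorem 2(i) shows that $m$ points do not suffice. Hence
$$m^*>\min\{N/5,\ c\max(k_1,k_2)/C\},$$
which, together with $m^*\ge c$, proves the lower bound.

For the last statement, note that $k_2=A/\sqrt\varepsilon$ and that $t=A^2/(c\varepsilon)$ is at most $d^2$. Since $d^{8/(d+4)}$ is bounded, $1+t^{d/(d+4)}\asymp1+t$. $\square$

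### Proof of Proposition 1

Expand $\ell_\theta$ around each centroid. The linear terms cancel, so $|\Delta(\theta)|\le A/2$. We have
$$\mathrm{KL}(p_X\Vert p_\nu)=\ln\mathbb E_{p_X}\exp(\Delta-\mathbb E_{p_X}\Delta).$$
This is at most $A$, and by Hoeffding's lemma it is at most $A^2/8$. Exchanging the two posteriors gives the other direction. $\square$

### Proof of Lemma 1

For a fixed outcome of $\nu$, put
$$\Lambda(\lambda)=\ln\mathbb E_{p_X}\exp\big(\lambda(\Delta-\mathbb E_{p_X}\Delta)\big).$$
Since $\Delta$ is bounded, $p_\nu\propto p_Xe^\Delta$ is proper. The sum of the two divergences equals
$$\mathbb E_{p_\nu}\Delta-\mathbb E_{p_X}\Delta=\Lambda'(1).$$
This is at most $2H$. As $\Lambda$ is convex and nonnegative, it is also at most $\Lambda(2)-\Lambda(1)\le\Lambda(2)$.

Let $\bar{\mathbb E}$ denote expectation over $\nu$ and an independent $\theta\sim p_X$. The bound on the moment generating function implies $\bar{\mathbb E}M=0$. By Jensen's inequality and Cauchy–Schwarz,
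$$\mathbb E\Lambda(2)\le\ln\bar{\mathbb E}e^{2(\Delta-\bar{\mathbb E}\Delta)}\le\tfrac12\ln\bar{\mathbb E}e^{4M}+\tfrac12\ln\bar{\mathbb E}e^{4(R-\bar{\mathbb E}R)}.$$
The first term is at most $4V$. The second is at most $4Q$ because $|R|\le Q$, and at most $4Q^2$ by Hoeffding's lemma. $\square$

### Proof of Lemma 2

Let $\Pi$ be the Euclidean projection onto $\mathcal C=E\cap[-1,1]^q$. This map is odd, monotone and $1$-Lipschitz. Let $G$ be a standard Gaussian vector, put $z=\Pi(16G)$, and let $F$ be the number of coordinates with $|z_i|<1$.

Fix $x$, and let $v\in E$ be supported on the coordinates where $|\Pi(x)_i|<1$. For small $|t|$, the point $\Pi(x)+tv$ lies in $\mathcal C$. The projection is characterized by
$$(x-\Pi(x))^\top(y-\Pi(x))\le0\quad\text{for all }y\in\mathcal C.$$
This first gives $(x-\Pi(x))^\top v=0$, and then $\Pi(x+tv)=\Pi(x)+tv$.

The Jacobian $\Pi'$ exists almost everywhere. We have just shown that at $16G$ it is the identity on a subspace of dimension at least $F-q/8$. Its quadratic form is nonnegative by monotonicity, so its trace is at least $(F-q/8)_+$. Gaussian integration by parts gives
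$$16\,\mathbb E(F-q/8)_+\le16\,\mathbb E\operatorname{tr}\Pi'(16G)=\mathbb E\,G^\top z\le\sum_i\mathbb E|G_i|\le q.$$
By Markov's inequality, the event $\Omega=\{F\le q/4\}$ has probability at least $1/2$. We output $z$ conditioned on $\Omega$.

Let $q_\pm$ count the coordinates equal to $\pm1$. Then $q_++q_-=q-F$, and $\sum_iz_i=0$ gives $q_+\le q_-+F$. Thus $q_-\ge q/2-F\ge q/4$ on $\Omega$.

Finally, Gaussian concentration gives $\mathbb E\cosh(u^\top z)\le e^{128\Vert u\Vert^2}$. The event $\Omega$ is invariant under $G\mapsto-G$, and $\cosh\ge1$. Therefore
$$\mathbb E[e^{u^\top z}\mid\Omega]=\mathbb E[\cosh(u^\top z)\mid\Omega]\le1+2\big(e^{128\Vert u\Vert^2}-1\big)\le e^{256\Vert u\Vert^2}.\qquad\square$$

### Proof of Lemma 3

All three routines preserve the total weight $n$ and do not increase the diameter.

We first bound $H$. Sample and Balance keep their points inside the group, where $f$ varies by at most $LD$. This gives $H=nLD$. Merge preserves the centroid by construction. So does Balance$(d)$, because the span of $d$ leading eigenvectors of $YY^\top$ contains the range of $Y$, and hence $Y^\top z=0$. For these two routines we may subtract an affine function from $f$ and assume $f(\mu)=0$ and $\nabla f(\mu)=0$. The centroid lies in the convex hull of the current points, so each current point $y$ is within $D$ of $\mu$. Thus
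$$|f(y)|\le\beta D^2/2,\qquad\Vert\nabla f(y)\Vert\le\beta D.\tag{6}$$
This gives $H=n\beta D^2$. It remains to bound $V$ and $Q$.

**Part I: Sample.** The error is a sum of $b$ independent centered variables, each in an interval of length $nLD/b$. Hoeffding's lemma gives the claim.

**Part II: Merge.** Consider a step that starts from a summary $\nu$ with $r$ points. The two lightest weights satisfy $w_1+w_2\le2n/r$. Put $v=y_1-y_2$, and let $\xi$ be the weight moved from $y_2$ to $y_1$. Thus $\xi=w_2$ with probability $w_1/(w_1+w_2)$, and $\xi=-w_1$ otherwise. Given the past, $\xi$ is centered and lies in an interval of length at most $2n/r$. Also $|\xi|\le2n/r$.

Let $\nu'$ be the summary after the transfer. The new summary $\nu''$ is its translate by $-\xi v/n$. By smoothness,
$$\Big|\nu''(f)-\nu'(f)+\frac\xi n\,v^\top\nu'(\nabla f)\Big|\le\frac{\beta D^2\xi^2}{2n}.$$
We also have
$$\nu'(f)=\nu(f)+\xi\big(f(y_1)-f(y_2)\big),\qquad\nu'(\nabla f)=\nu(\nabla f)+\xi\big(\nabla f(y_1)-\nabla f(y_2)\big).$$
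Substituting, and using $|v^\top(\nabla f(y_1)-\nabla f(y_2))|\le\beta D^2$, we obtain
$$\nu''(f)-\nu(f)=\xi\Big[f(y_1)-f(y_2)-\frac1n\,v^\top\nu(\nabla f)\Big]+R_r,$$
where
$$|R_r|\le\frac{3\beta D^2\xi^2}{2n}\le\frac{6n\beta D^2}{r^2}.$$

The bracket is determined by the past, and by (6) its absolute value is at most $2\beta D^2$. The first term is therefore a martingale increment in an interval of length at most $4n\beta D^2/r$. Let $M$ be the sum of these increments and $R=\sum_rR_r$. Each value $r>b$ occurs at most once, and $\sum_{r>b}r^{-2}\le1/b$. This gives $Q=6n\beta D^2/b$. Applying Hoeffding's lemma conditionally at each step gives $V=4n^2\beta^2D^4/b$.

**Part III: Balance.** Put $\Gamma=\beta^2D^4$ if $l=d$, and $\Gamma=\beta^2D^4+L^2D^2/l$ if $l<d$. Consider a step that starts with $r>b\ge2q$ points. The subspace $E$ has codimension at most $l+2=q/8$, so Lemma 2 applies. Each of the $q$ lightest weights is at most $n/(r-q)\le2n/r$. Hence
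$$S:=\sum_{i=1}^qw_i^2\le4qn^2/r^2.$$

Since $\sum_iw_iz_i=0$, the step changes $\nu(f)$ by $u^\top z$, where $u_i=w_i(f(y_i)-f(\mu))$. Write $u=Y\nabla f(\mu)+u'$. By smoothness, $\Vert u'\Vert^2\le\beta^2D^4S/4$.

Let $P_E$ be the orthogonal projection onto $E$. If $l=d$, then $P_EY=0$. Otherwise $\Vert P_EY\Vert_{\rm op}^2$ is at most the $(l+1)$-st eigenvalue of $YY^\top$, which is at most $\operatorname{tr}(YY^\top)/l\le D^2S/l$. In both cases $\Vert P_Eu\Vert^2\le2\Gamma S$. As $u^\top z=(P_Eu)^\top z$, Lemma 2 gives
$$\mathbb E[e^{\lambda u^\top z}\mid\text{past}]\le\exp\big(2^{11}\lambda^2\Gamma n^2q/r^2\big).\tag{7}$$

The step leaves $r'$ points, where $r-q\le r'\le r-q/4$. Hence $q/r^2\le4(1/r'-1/r)$. The last step leaves more than $b-q\ge b/2$ points, so the sum of $q/r^2$ over all steps is at most $8/b$ in every run.

Divide each factor $e^{\lambda u^\top z}$ by the right side of (7). The running product of these ratios is a supermartingale with at most $n$ steps. The total error $M$ therefore satisfies
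$$\mathbb Ee^{\lambda M}\le\exp\big(2^{14}\lambda^2\Gamma n^2/b\big).$$
This is the claim, with $V=2^{15}\Gamma n^2/b$ and $Q=0$. $\square$

### Proof of Lemma 4

We take $\theta=(\tau,\sigma)\in\{1,2,3\}\times\{\pm1\}^K$. The coordinate $\tau$ prevents a summary from exploiting the normalizing constants by using a very large total weight.

Put $\varrho(x)=\sqrt{1+\Vert x\Vert^2}$, which is $1$-Lipschitz and $1$-smooth, and let $Z(\tau)=\ln\int e^{-\tau\varrho(x)}dx$. The function $Z$ is strictly convex, so $\kappa=Z(1)+Z(3)-2Z(2)>0$. For a large number $S$ define
$$\ell_{\tau,\sigma}(x)=-\tau\varrho(x/S)-d\ln S-Z(\tau)+f_\sigma(x)-\zeta_{\tau,\sigma},$$
where $\zeta_{\tau,\sigma}$ makes the density integrate to one. Assumptions 1 and 2 hold once $S$ is large.

The first three terms form the logarithm of a probability density that tends to zero uniformly as $S\to\infty$. Since each $f_\sigma$ has compact support, $\zeta:=\max|\zeta_{\tau,\sigma}|$ tends to zero. Choose the prior proportional to $e^{-\nu_X(\ell_\theta)}$, so that $p_X$ is uniform.

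For a function $\Delta$ on a finite set, put $\mathcal K(\Delta)=\ln\operatorname{avg}e^\Delta-\operatorname{avg}\Delta$. With $\Delta=\nu(\ell_\theta)-\nu_X(\ell_\theta)$, we have $\mathrm{KL}(p_X\Vert p_\nu)=\mathcal K(\Delta)$. Concavity of the logarithm gives
$$\mathcal K(\Delta)\ge\operatorname{avg}_\sigma\mathcal K(\Delta(\cdot,\sigma)),\qquad\mathcal K(\Delta)\ge\operatorname{avg}_\tau\mathcal K(\Delta(\tau,\cdot)).\tag{8}$$

Let $J(\nu)\ge T$. We may assume $\mathcal K(\Delta)\le T$, since otherwise there is nothing to prove. By (8), $\mathcal K(\Delta(\cdot,\sigma))\le T$ for some $\sigma$. The three centered values of $\Delta(\cdot,\sigma)$ then sum to zero and are each at most $T+\ln3$. Hence
$$|\Delta(1,\sigma)+\Delta(3,\sigma)-2\Delta(2,\sigma)|\le6(T+\ln3).$$
The left side equals
$$|\nu(1)-N|\cdot|\kappa+\zeta_{1,\sigma}+\zeta_{3,\sigma}-2\zeta_{2,\sigma}|.$$
If $\zeta\le\kappa/8$, it follows that $|\nu(1)-N|\le C_0:=12(T+\ln3)/\kappa$. This constant depends on neither $S$ nor $\nu$.

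For fixed $\tau$, and up to a term independent of $\sigma$,
$$\Delta(\tau,\sigma)=\sum_a\sigma_a\big(\nu(\phi_a)-\nu_X(\phi_a)\big)-(\nu(1)-N)\,\zeta_{\tau,\sigma}.$$
The value of $\mathcal K$ on the first sum is $J(\nu)$. The last term changes $\mathcal K$ by at most $2C_0\zeta$. Fix $S$ so large that $\zeta\le\min\{\kappa/8,\,T/(4C_0)\}$. Then (8) gives $\mathcal K(\Delta)\ge T/2$.

It remains to move the parameter into $\mathbb R^d$. List the log-likelihoods above as $\ell^{(1)},\ell^{(2)},\dots$; each is Lipschitz in $x$. Take a smooth partition of unity $(\pi_i)$ on $\mathbb R^d$ with bounded gradients, such that each $\pi_i$ equals $1$ on some ball. Let $\ell_\theta$ be $\sum_i\pi_i(\theta)\ell^{(i)}$ minus its log-normalizer, and spread the $i$-th prior mass uniformly over the $i$-th ball. Convex combinations preserve both assumptions, and all the KL divergences are unchanged. The map $x\mapsto\nabla_\theta\ell_\theta(x)$ is Lipschitz uniformly in $\theta$, and dilating the parameter space makes its constant at most $L_2$. $\square$
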